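\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Law}{\operatorname{Law}}

\title{A Short Proof of Weak-Feller Regularity for One-Step Delayed Sharing,
with a Corrected Version for Periodic Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

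\begin{abstract}
Mrani-Zentar and Y\"uksel reduced decentralized control with one-step delayed
($K=1$) or $K$-step periodic information sharing to a Markov decision process
(MDP) on predictors, and stated conditions for its kernel to be weak-Feller. We
give one short argument for all $K$. It assumes a weakly continuous state kernel
and conditionally independent channels whose densities are, for each measurement,
bounded and continuous in the state. For $K=1$ the result contains their theorem.
For $K\geq2$ and randomized local policies, their statement is false in the
topology they use, as a two-state example shows. We prove it in the weak topology
of each agent's joint law of measurements and actions under a reference measure.
For finite action sets, no weaker notion of convergence works for all models, and
their statement follows in their own topology when the limiting local policies
are deterministic or the reference measures are purely atomic. For compact action
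sets and a bounded continuous discounted cost, we deduce the existence of an
optimal deterministic policy that is stationary from period to period.
\end{abstract}

\section{Problem Description}

A team of $N$ agents controls a hidden state $x_t\in\X$. Agent $i$ receives
measurements $y^i_t\in\Y^i$ and takes actions $u^i_t\in\U^i$. All these spaces
are Borel subsets of Polish spaces and carry the inherited topology. We write
$y_t=(y^1_t,\dots,y^N_t)\in\Y$ and $u_t=(u^1_t,\dots,u^N_t)\in\U$.

The initial state has law $\mu$. At time $t$, given $x_t$ and the past, the
measurements are drawn independently from the channels
\begin{equation}\label{channel}
 Q^i(dy^i\mid x_t)=h^i(x_t,y^i)\,\psi^i(dy^i),\qquad i=1,\dots,N,
\end{equation}
where $\psi^i$ is a reference probability measure and
$h^i:\X\times\Y^i\to[0,\infty)$ is Borel. The agents then act, and $x_{t+1}$ is
drawn from a Borel kernel $\tau(\cdot\mid x_t,u_t)$. A team policy $\gamma$ has
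cost
\begin{equation}\label{cost}
 J(\gamma)=\sum_{t=0}^\infty\beta^tE^\gamma[c(x_t,u_t)],
\end{equation}
where $0<\beta<1$ and $c:\X\times\U\to[0,\infty)$ is bounded and continuous. This
is the model of Mrani-Zentar and Y\"uksel \cite{MY}.

\subsection{Information structures}

Fix $K\geq1$ and write $t=qK+r$ with $0\leq r<K$.
\begin{itemize}
\item[(i)] Under the \emph{$K$-step periodic information sharing pattern}, Agent
$i$ knows the common information $I^C_q=(y_{[0,qK-1]},u_{[0,qK-1]})$ and its own
data $(y^i_{[qK,t]},u^i_{[qK,t-1]})$ from the current period.
\item[(ii)] The \emph{one-step delayed information sharing pattern} is the case
$K=1$.
\end{itemize}
Let $\Gamma$ be the set of policies in which each action is a Borel function of
what the agent knows. In the larger set $\Gamma_R$, the agents draw their actions
independently from Borel kernels given what they know. A policy is
\emph{separated} if it uses $I^C_q$ only through the predictor
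$\pi_q=P(x_{qK}\in\cdot\mid I^C_q)$.

\section{Literature Review and Contributions}

\subsection{Literature review}

Separation results go back to \cite{Yos,VW} for one-step delayed sharing and to
\cite{Ooi,Yuk09} for periodic sharing. They are instances of the common
information approach \cite{NMT}, in which a coordinator who sees the shared data
selects the agents' local policies. Static teams on Polish spaces are treated in
this way in \cite{Saldi}. Recent work on delayed sharing through best responses
\cite{CGD} gives existence results for finite spaces.

The closest work is \cite{MY}, which carries out the reduction for standard Borel
spaces. Its main result is the weak-Feller property of the coordinator's MDP, on
which its existence and approximation results rest. It is stated for compact $\X$
and densities continuous in the state, in two parts. Theorem~4.1 there covers
$K=1$ with $\tau$ weakly continuous. Theorem~4.2 there concerns general $K$, with
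finite action sets and $\tau$ continuous in total variation. The proof of the
first combines a total variation estimate, a uniform convergence lemma from
\cite{KSY}, tightness, Lusin's theorem and a generalized dominated convergence
theorem. The argument for the second adds several pages of stage-by-stage
estimates. We know of no other proof.

For a single controller, weak-Feller theorems for the filter are proved in
\cite{FKZ} and, more concisely, in \cite{KSY}. The standard conditions there make
the law of the next observation continuous in total variation as a function of
the control. This fails for the coordinator, who observes the agents' actions,
so those theorems do not apply directly.

The tools used below are classical. Working with an unnormalized filter, and
regarding a control as a joint law of observations and actions under a reference
measure, is the method of Fleming and Pardoux \cite{FP}. The change of measure
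for teams is Witsenhausen's \cite{Wit}. Representing each agent by a law with a
fixed measurement marginal goes back to Milgrom and Weber \cite{MW} and underlies
existence theorems for teams \cite{GYBL,Yuk20}; see \cite{SY} for a comparison of
topologies. Multistage versions include the sequence form of a finite game
\cite{vS} and the strategic measures used for infinite games in \cite{GMP}; see
also \cite{BK}. Keeping the Bayes denominator together with the function of the
posterior is familiar from \cite{SS}. Our contribution is to combine these tools
into a short proof, and to determine the correct statement for $K\geq2$.

\subsection{Main contributions}

\begin{itemize}
\item[(1)] \textbf{On the weak-Feller property.} Theorem \ref{main} proves it for
every $K$, in the action topology of Definition \ref{actions}, when $\tau$ is
weakly continuous and each $h^i(\cdot,y^i)$ is bounded and continuous. For $K=1$
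this contains \cite[Theorem 4.1]{MY}. Two observations shorten the proof. First,
over a whole period the predictor kernel is a single integral, in which the local
policies enter only through the integrating measure. Second, since the kernel has
total mass one, lower semicontinuity is enough. No total variation estimate or
uniform integrability is then needed. The whole proof consists of Lemmas
\ref{fatou} and \ref{factor} and the two steps following Theorem \ref{main}.

\item[(2)] \textbf{On the $K$-step periodic information sharing pattern.} For
$K\geq2$ we do not prove \cite[Theorem 4.2]{MY} on the full space of randomized
local policies with the topology of that paper, because it is false there
(Example \ref{counter}). Theorem \ref{main} is the corrected statement, and it
needs neither finite action sets nor continuity in total variation. For finite
action sets, it gives the original statement for deterministic limits or purely
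atomic reference measures (Proposition \ref{stage}). It also covers every
sequence of local policies along which that statement holds for all models
(Proposition \ref{sharp}).

\item[(3)] \textbf{On reduction and existence.} For completeness we prove the
reduction itself (Theorem \ref{reduction}). Under the conditions in (1) and with
compact action sets, we obtain an optimal deterministic separated policy
(Corollary \ref{exist}). No result of \cite{MY} is used.
\end{itemize}

\subsection{Notation and preliminaries}

\subsubsection{Notation}

We write $z_{[k,l]}=(z_k,\dots,z_l)$, which is empty if $l<k$, and put
$\psi=\bigotimes_i\psi^i$ and $h(x,y)=\prod_ih^i(x,y^i)$. The data of one period
are $\by=y_{[0,K-1]}$ and $\bu=u_{[0,K-1]}$. For a separable metric space $S$,
$C_b(S)$ is the set of bounded continuous functions and $\cP(S)$ is the set of
Borel probability measures. Spaces of measures carry the weak topology. The Borel
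$\sigma$-field of $\cP(S)$ is generated by the evaluations $m\mapsto m(B)$, and
integrating a nonnegative Borel function against a Borel kernel gives a Borel
function \cite[Section 7.4]{BS}.

\subsubsection{Convergence of probability measures}

We use three textbook facts about separable metric spaces
\cite[Theorems 1.1, 2.1 and 2.8]{Bil}. Probability measures are outer regular. If
$m_n\to m$, then $\liminf_nm_n(W)\geq m(W)$ for every open $W$. If $m_n\to m$ and
$m_n'\to m'$, then $m_n\otimes m'_n\to m\otimes m'$. The last fact extends to
finite measures by normalization, the case of a zero limit being trivial.

The next lemma is a special case of the lower semicontinuity theorem for Young
measures \cite{Bal}. We prove it directly, using an elementary case of the
Kunugui--Novikov decomposition of a set with open sections.

\begin{lemma}\label{fatou}
Let $S$ and $T$ be separable metric spaces. Suppose $m_n\to m$ in
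$\cP(S\times T)$ and all $m_n$ have the same marginal $\nu$ on $S$. If
$\Psi:S\times T\to[0,\infty)$ is Borel and each $\Psi(s,\cdot)$ is continuous,
then
\[
 \liminf_n\int\Psi\,dm_n\geq\int\Psi\,dm .
\]
\end{lemma}

\begin{proof}
Fix $\lambda,\epsilon>0$ and a countable base $(O_k)_{k\geq1}$ of nonempty open
subsets of $T$. The set $B_k=\{s:\inf_{v\in O_k}\Psi(s,v)>\lambda\}$ is Borel,
since the infimum can be taken over a countable dense subset of $O_k$. By
continuity in $v$,
\[
 \{\Psi>\lambda\}=\bigcup_kB_k\times O_k .
\]
Choose open sets $D_k\supseteq B_k$ with $\nu(D_k\setminus B_k)\leq\epsilon2^{-k}$.
The open set $W=\bigcup_kD_k\times O_k$ contains $\{\Psi>\lambda\}$, and the
difference has $m_n$-measure at most $\epsilon$ for every $n$. Hence
\[
 \liminf_nm_n(\Psi>\lambda)\geq\liminf_nm_n(W)-\epsilon
 \geq m(\Psi>\lambda)-\epsilon .
\]
Let $\epsilon\downarrow0$, integrate over $\lambda>0$, and apply Fatou's lemma.
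\end{proof}

\section{Equivalent Formulation via a Centralized MDP Reduction}

\subsection{Local policies as actions}

A \emph{prescription} for Agent $i$ is a local policy for one period, that is, a
list $f^i$ of Borel kernels $f^i_r(du^i_r\mid y^i_{[0,r]},u^i_{[0,r-1]})$,
$0\leq r<K$.

\begin{definition}\label{actions}
The \emph{reference law} of $f^i$ is the probability measure
\[
 a^i(d\by^i,d\bu^i)=\prod_{r=0}^{K-1}\psi^i(dy^i_r)\,
 f^i_r(du^i_r\mid y^i_{[0,r]},u^i_{[0,r-1]}).
\]
Let $\A^i\subseteq\cP((\Y^i\times\U^i)^K)$ be the set of reference laws, with the
weak topology, and let $\A=\prod_i\A^i$. For $a\in\A$ put
$\Lambda_a=\bigotimes_ia^i$, viewed as a measure on $\Y^K\times\U^K$.
\end{definition}

Thus $\Lambda_a$ describes what the agents would do if their measurements were
pure noise. Its $\by$-marginal is always $\psi^{\otimes K}$, and
$a\mapsto\Lambda_a$ is continuous. For $K=1$, the topology of $\A$ is exactly the
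Young topology of \cite[Definition 3.1]{MY}.

The following lemma is needed for the reduction and for existence, but not for
Theorem \ref{main}.

\begin{lemma}\label{space}
The set $\A^i$ is closed, and it is compact if $\U^i$ is compact. There are
kernels $f^i_r(du^i_r\mid a^i,y^i_{[0,r]},u^i_{[0,r-1]})$, Borel in all their
arguments, that for each $a^i\in\A^i$ form a prescription with reference law
$a^i$.
\end{lemma}

\noindent\emph{Proof.} See Section \ref{app-space}.

\subsection{Both sharing patterns as a centralized MDP}

Consider a single period, in which $x_0$ has law $\pi$ and the agents use
prescriptions with reference laws $a$. Define the unnormalized predictors
$\sigma_r=\sigma_r(\cdot\mid\pi,\by,\bu)$ by
\begin{equation}\label{sigma}
 \sigma_0=\pi,\qquad
 \sigma_{r+1}(\cdot)=\int\tau(\cdot\mid x,u_r)\,h(x,y_r)\,\sigma_r(dx).
\end{equation}
They do not involve the prescriptions. Moreover, $\sigma_r(B)$ is Borel in
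$(\pi,\by,\bu)$, being the integral of $1_B(x_r)\prod_{s<r}h(x_s,y_s)$ against
$\pi(dx_0)\prod_{s<r}\tau(dx_{s+1}\mid x_s,u_s)$.

\begin{lemma}\label{factor}
For $0\leq r<K$,
\begin{align}
 \Law(y_{[0,r]},u_{[0,r]},x_r)
 &=\Lambda_a(dy_{[0,r]},du_{[0,r]})\,h(x_r,y_r)\,\sigma_r(dx_r),\label{law1}\\
 \Law(y_{[0,r]},u_{[0,r]},x_{r+1})
 &=\Lambda_a(dy_{[0,r]},du_{[0,r]})\,\sigma_{r+1}(dx_{r+1}).\label{law2}
\end{align}
\end{lemma}

\begin{proof}
For $r=-1$, \eqref{law2} says that $x_0$ has law $\pi$. Suppose \eqref{law2}
holds for $r-1$; in particular $\sigma_r$ is finite $\Lambda_a$-almost
everywhere. Given $x_r$ and the earlier data, $(y_r,u_r)$ has law
\[
 h(x_r,y_r)\cdot\psi(dy_r)\prod_if^i_r(du^i_r\mid y^i_{[0,r]},u^i_{[0,r-1]}).
\]
The kernel after the dot is the next factor of $\Lambda_a$ and does not depend on
$x_r$. Tonelli's theorem therefore gives \eqref{law1}. Drawing $x_{r+1}$ from
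$\tau$ and integrating out $x_r$ gives \eqref{law2}.
\end{proof}

Put $p=\sigma_K(\X)$. Let $G=\sigma_K/p$ when $0<p<\infty$, and $G=\pi$
otherwise. Both are Borel functions of $(\pi,\by,\bu)$. By \eqref{law2}, the data
$(\by,\bu)$ have law $p\,d\Lambda_a$, and $G$ is the conditional law of $x_K$
given the data. Hence the law $\theta(\cdot\mid\pi,a)$ of the next predictor is
the Borel probability kernel given by
\begin{equation}\label{theta}
 \int g(\pi')\,\theta(d\pi'\mid\pi,a)
 =\int p(\pi,\by,\bu)\,g\big(G(\pi,\by,\bu)\big)\,\Lambda_a(d\by,d\bu).
\end{equation}
This is the kernel called $\theta$ in \cite{MY}, and called $\eta$ there when
$K=1$. By \eqref{law1}, the expected discounted cost of the period is the Borel
function
\begin{equation}\label{ctilde}
 \tilde c(\pi,a)=\int\bigg[\sum_{r=0}^{K-1}\beta^r
 \int c(x,u_r)\,h(x,y_r)\,\sigma_r(dx)\bigg]\Lambda_a(d\by,d\bu).
\end{equation}

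\begin{theorem}\label{reduction}
For the model of Section 1, the following hold.
\begin{itemize}
\item[(i)] Under any $\gamma\in\Gamma_R$, the reference laws $a_q\in\A$ of the
prescriptions used in period $q$ are Borel functions of $I^C_q$. Every sequence
of such Borel functions arises from some $\gamma\in\Gamma_R$.
\item[(ii)] Under any $\gamma\in\Gamma_R$,
\[
 P(\pi_{q+1}\in\cdot\mid I^C_q)=\theta(\cdot\mid\pi_q,a_q),\qquad
 J(\gamma)=\sum_{q=0}^\infty\beta^{qK}E[\tilde c(\pi_q,a_q)].
\]
\item[(iii)] The infima of $J$ over $\Gamma_R$, over $\Gamma$, and over the
separated policies in $\Gamma$ all equal the value at $\mu$ of the MDP
$(\cP(\X),\A,\theta,\tilde c)$ with discount factor $\beta^K$.
\end{itemize}
\end{theorem}

\noindent\emph{Proof.} See Section \ref{app-red}.

\section{Weak-Feller Property of the Equivalent MDP and Existence of Optimal
Policies}

\subsection{Weak-Feller property for both sharing patterns}

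\begin{assumption}\label{ass}
(i) The kernel $\tau(\cdot\mid x,u)$ is weakly continuous in $(x,u)$.
(ii) For every $i$ and every $y^i$, the function $h^i(\cdot,y^i)$ is continuous
and bounded.
\end{assumption}

The bound in (ii) may depend on $y^i$. It follows from continuity when $\X$ is
compact, as is assumed throughout \cite[Section 4]{MY}.

\begin{theorem}\label{main}
Under Assumption \ref{ass}, for every $K\geq1$ the kernel $\theta$ is weak-Feller:
if $(\pi_n,a_n)\to(\pi,a)$ in $\cP(\X)\times\A$, then
$\theta(\cdot\mid\pi_n,a_n)\to\theta(\cdot\mid\pi,a)$ weakly.
\end{theorem}

\begin{proof}
\textbf{Step 1: The integrand of \eqref{theta} is continuous in $(\pi,\bu)$.}
Fix $\by$. Suppose $\sigma_r$ is finite and weakly continuous in $(\pi,\bu)$,
which is true for $r=0$. Then so is $\sigma_r\otimes\delta_{u_r}$. Since
$h(\cdot,y_r)\in C_b(\X)$, it follows that
\begin{equation}\label{cont}
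 (\pi,\bu)\mapsto\int k(x,u_r)\,h(x,y_r)\,\sigma_r(dx)
 \quad\text{is finite and continuous for all }k\in C_b(\X\times\U).
\end{equation}
Taking $k(x,u)=\int\varphi(x')\,\tau(dx'\mid x,u)$ with $\varphi\in C_b(\X)$
shows that $\sigma_{r+1}$ is finite and weakly continuous. By induction, so is
$\sigma_K$.

For $g\in C_b(\cP(\X))$, the function $p\,g(G)$ is therefore continuous in
$(\pi,\bu)$ at points where $p>0$. It is also continuous at points where $p=0$,
because $|p\,g(G)|\leq\|g\|_\infty\,p$.

\smallskip
\textbf{Step 2: Passing to the limit.}
The measures $\Lambda_{a_n}\otimes\delta_{\pi_n}$ converge weakly to
$\Lambda_a\otimes\delta_\pi$, and all have $\by$-marginal $\psi^{\otimes K}$. For
$g\geq0$, apply Lemma \ref{fatou} with $S=\Y^K$, $T=\U^K\times\cP(\X)$ and
$\Psi=p\,g(G)$. By \eqref{theta},
\[
 \liminf_n\int g\,d\theta(\cdot\mid\pi_n,a_n)\geq\int g\,d\theta(\cdot\mid\pi,a).
\]
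For general $g\in C_b(\cP(\X))$, apply this to $\|g\|_\infty+g$ and to
$\|g\|_\infty-g$. Since $\theta$ is a probability kernel, the constants cancel,
and the two inequalities give convergence.
\end{proof}

\begin{corollary}\label{exist}
Under Assumption \ref{ass}, $\tilde c$ is bounded and continuous. If in addition
every $\U^i$ is compact, then the MDP has an optimal stationary policy, and $J$
is minimized over $\Gamma_R$ by a deterministic policy of the form
\[
 u^i_{qK+r}=\gamma^i_r\big(\pi_q,y^i_{[qK,qK+r]},u^i_{[qK,qK+r-1]}\big),
\]
where the Borel maps $\gamma^i_r$ do not depend on $q$.
\end{corollary}

\noindent\emph{Proof.} See Section \ref{app-exist}.

\begin{remark}
This recovers the existence conclusions of \cite[Corollaries 4.1 and 4.2]{MY},
whose proofs also use compact action sets. For periodic sharing, \cite{MY} sums
the cost from $t=K$. That convention deletes the term $q=0$ in Theorem
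\ref{reduction}(ii). It changes only the first action, which should then minimize
$\int V\,d\theta(\cdot\mid\mu,a)$, where $V$ is the value function.
\end{remark}

\subsection{Weak-Feller property under stagewise convergence}

In this subsection every $\U^i$ is finite, as in \cite[Theorem 4.2]{MY}. That
theorem uses the following notion \cite[Definition 3.2]{MY}. Prescriptions $f_n$
converge to $f$ \emph{stagewise} if, for all $i$, $r$ and $u^i_{[0,r-1]}$, the
measures
\[
 (\psi^i)^{\otimes(r+1)}(dy^i_{[0,r]})\,
 f^i_{r,n}(du^i_r\mid y^i_{[0,r]},u^i_{[0,r-1]})
\]
converge weakly to the corresponding measure for $f^i_r$. Write $a_n$ and $a$ for
the reference laws of $f_n$ and $f$.

\begin{proposition}\label{stage}
Let the action sets be finite and let $f_n\to f$ stagewise. Suppose that for each
$i$, either $\psi^i$ is purely atomic or at most one of the limit kernels
$f^i_0,\dots,f^i_{K-1}$ is not deterministic. Then $a_n\to a$. Consequently,
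under Assumption \ref{ass},
$\theta(\cdot\mid\pi_n,a_n)\to\theta(\cdot\mid\pi,a)$ whenever $\pi_n\to\pi$.
\end{proposition}

\begin{proof}
Fix an agent, drop its index, and fix its action sequence $\bu$. Put
$\nu=\psi^{\otimes K}$ and
$\varphi_{r,n}(\by)=f_{r,n}(\{u_r\}\mid y_{[0,r]},u_{[0,r-1]})\in[0,1]$, and
define $\varphi_r$ from $f_r$ in the same way. Then
\[
 a_n(d\by\times\{\bu\})=\prod_r\varphi_{r,n}(\by)\,\nu(d\by).
\]
After integrating out the coordinates beyond $r$, stagewise convergence gives
$\int b\,\varphi_{r,n}\,d\nu\to\int b\,\varphi_r\,d\nu$ for bounded continuous
$b$. By density, this holds for all $b\in L^1(\nu)$.

If $\psi$ is purely atomic, testing against atoms shows that
$\varphi_{r,n}\to\varphi_r$ almost everywhere, hence in $L^1(\nu)$. If $f_r$ is
deterministic, convergence in $L^1(\nu)$ follows from the identity
$|\varphi_{r,n}-\varphi_r|=(1-2\varphi_r)(\varphi_{r,n}-\varphi_r)$. So all
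factors except possibly one, say the $s$th, converge in $L^1(\nu)$. Replacing
these factors by their limits changes the product by $o(1)$ in $L^1(\nu)$. Testing
$\varphi_{s,n}$ against $b\prod_{r\neq s}\varphi_r$ now gives
$\int b\prod_r\varphi_{r,n}\,d\nu\to\int b\prod_r\varphi_r\,d\nu$ for bounded
continuous $b$. As there are finitely many $\bu$, we have $a_n\to a$, and Theorem
\ref{main} applies.
\end{proof}

In particular, \cite[Theorem 4.2]{MY} is true if it is read as a statement about
deterministic prescriptions only. Those do not in general form a compact set, so
randomized limits matter for existence. The next result shows that the convergence
required in Theorem \ref{main} cannot be weakened. Note that a model with finite
state and action sets satisfies all the hypotheses of \cite[Theorem 4.2]{MY}.

\begin{proposition}\label{sharp}
Fix $K$, the spaces $\Y^i$, the measures $\psi^i$ and finite action sets $\U^i$,
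and let $a_n,a\in\A$. If $\theta(\cdot\mid\pi,a_n)\to\theta(\cdot\mid\pi,a)$ for
every $\pi$ in every model with a finite state space, then $a_n\to a$.
\end{proposition}

\begin{proof}
Let $B=\prod_{r,i}B^i_r\subseteq\Y^K$ be a Borel rectangle with
$\psi^{\otimes K}(B)>0$. Let $\X$ be the set of words of length at most $K$ over
the alphabet $\U$. The dynamics append $u_t$ to the current word, and leave words
of length $K$ unchanged. Put $h^i(x,\cdot)=1_{B^i_r}/\psi^i(B^i_r)$ if $x$ has
length $r<K$, and $h^i(x,\cdot)=1$ otherwise. Let $\pi$ be the point mass at the
empty word. Then $\sigma_K=1_B(\by)\,\delta_{\bu}/\psi^{\otimes K}(B)$. So, for
every $a'\in\A$, the measure $\theta(\cdot\mid\pi,a')$ is carried by the finite
set $\{\delta_\bu:\bu\in\U^K\}$, and
\[
 \theta(\{\delta_\bu\}\mid\pi,a')=\Lambda_{a'}(B\times\{\bu\})/\psi^{\otimes K}(B).
\]
The hypothesis gives $\Lambda_{a_n}(B\times\{\bu\})\to\Lambda_a(B\times\{\bu\})$,
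and this is trivial for null rectangles. The measures
$\Lambda_{a'}(\cdot\times\{\bu\})$ have densities at most $1$ with respect to
$\psi^{\otimes K}$, and indicators of rectangles span a dense subspace of
$L^1(\psi^{\otimes K})$. Hence $\Lambda_{a_n}\to\Lambda_a$ weakly. Taking
marginals gives $a_n\to a$.
\end{proof}

\subsection{Examples}

The first example uses a familiar effect: a weak limit can lose the correlation
between rapidly oscillating strategies \cite{MW,YS}.

\begin{example}[Stagewise convergence is not enough]\label{counter}
Let $K\geq2$. Only one agent acts; any others have a single available action. Let
$\X=\U^1=\{0,1\}$ and $\Y^i=[0,1]$, let $\psi^i$ be Lebesgue measure, and take
\[
 h^i\equiv1,\qquad x_{t+1}=x_t+u^1_t\pmod 2,\qquad\pi=\delta_0 .
\]
All the hypotheses of \cite[Theorem 4.2]{MY} hold.

Let $b_n(y)$ be the $n$th binary digit of $y$. Under $f_n$, the agent plays
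$b_n(y^1_0)$ at both stages $0$ and $1$, and plays $0$ afterwards. The kernel at
stage $1$ reads $y^1_0$ and ignores its argument $u^1_0$. Since
$\int_0^1\varphi\,b_n\,dy\to\frac12\int_0^1\varphi\,dy$ for continuous $\varphi$,
the prescriptions $f_n$ converge stagewise to the prescription $f$ that tosses a
fresh fair coin at each of the stages $0$ and $1$.

The actions are shared at the end of the period, so the next predictor is
$\delta_{x_K}$, with $x_K=u^1_0+u^1_1\bmod2$. Under every $f_n$ we have $x_K=0$,
whereas under $f$ the state $x_K$ is uniform. For the continuous function
$g(\pi')=\pi'(\{1\})$,
\[
 \int g\,d\theta(\cdot\mid\pi,a_n)=0\ \text{ for all }n,
 \qquad\int g\,d\theta(\cdot\mid\pi,a)=\tfrac12 .
\]
Thus $\theta$ is not weak-Feller in the stagewise topology. In $\A$, the sequence
$a_n$ has a different limit, namely tossing one coin and repeating its outcome.
\end{example}

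The step of \cite{MY} that fails is the estimate of the terms $M^n_j$ in the proof
of Theorem 4.2. Weak convergence of one stage kernel is applied there to test
functions that contain the other stage kernels, and so vary with $n$.

\begin{example}[Gaussian channels]
Let $x_{t+1}=\Phi(x_t,u_t,v_t)$ with independent, identically distributed noise
$v_t$ and a Borel map $\Phi$ that is continuous in $(x,u)$. Let
$y^i_t=\ell^i(x_t)+w^i_t$, where $\ell^i:\X\to\mathbb R$ is continuous and the
$w^i_t$ are independent standard Gaussian noises. With $\psi^i$ standard Gaussian,
$h^i(x,y)=\exp(y\ell^i(x)-\ell^i(x)^2/2)\leq\exp(y^2/2)$. So Assumption
\ref{ass} holds. Theorem \ref{main} applies for every $K$, even when $\X$ is not
compact or the dynamics are noiseless.
\end{example}

\section{Conclusion}

Under Assumption \ref{ass}, the weak-Feller property follows from formula
\eqref{theta}, continuity of the unnormalized predictor, and one lower
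semicontinuity inequality. For one-step delayed sharing this proves the theorem
of \cite{MY} in full. For longer periods, the topology must in general record
each agent's joint law over the period. With that change the same proof applies,
and the existence conclusions of \cite{MY} hold for compact action sets.

\section{Appendix}

The proofs below use the following standard facts about standard Borel spaces.
None of them is used for Theorem \ref{main}.
\begin{itemize}
\item[(F1)] A Borel kernel $m(ds,dv\mid z)$ factors as
$m(ds\mid z)\,\kappa(dv\mid z,s)$ with a Borel kernel $\kappa$
\cite[Proposition 7.27]{BS}.
\item[(F2)] For a Borel kernel $\kappa(\cdot\mid z)$ there is a Borel map $\xi$
such that $\xi(z,w)$ has law $\kappa(\cdot\mid z)$ when $w$ is uniform on $[0,1]$
\cite[Lemma 3.22]{Kal}.
\item[(F3)] If $R$ is continuous on $S\times T$ and $T$ is compact, then a
minimizer of $R(s,\cdot)$ can be chosen as a Borel function of $s$
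\cite[Proposition 7.33]{BS}.
\item[(F4)] A Borel subset of $S\times[0,1]^d$ whose sections over the points of
$S$ all have positive Lebesgue measure contains the graph of a Borel map on $S$
\cite[Theorem 2]{BR}.
\end{itemize}

\subsection{Proof of Lemma \ref{space}}\label{app-space}

Drop the index $i$. Every reference law $m$ satisfies
\begin{equation}\label{causal}
 \Law_m(y_{[0,r-1]},u_{[0,r-1]},y_r)=\Law_m(y_{[0,r-1]},u_{[0,r-1]})\otimes\psi,
 \qquad0\leq r<K.
\end{equation}
Conversely, suppose $m$ satisfies \eqref{causal}, and let $f_r$ be the conditional
law of $u_r$ given $(y_{[0,r]},u_{[0,r-1]})$ under $m$. By the chain rule, $m$ is
the reference law of $f$. By (F1) with $z=m$, these kernels can be chosen jointly
Borel in $m$ and their other arguments.

The identities \eqref{causal} pass to weak limits, so $\A^i$ is closed. Every
Borel probability measure on a Borel subset of a Polish space is tight. If $\U^i$
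is compact, the fixed measurement marginal therefore makes $\A^i$ tight, and
Prokhorov's theorem gives compactness. \qed

\subsection{Proof of Theorem \ref{reduction}}\label{app-red}

\textbf{Step 1: Policies and actions.} Fixing the value of $I^C_q$ in a policy
leaves a prescription for each agent. For each Borel set $B$, the number
$a^i_q(B)$ is an iterated integral of Borel kernels, so it is Borel in $I^C_q$.
Thus $a_q$ is Borel in $I^C_q$. Conversely, substitute any given Borel functions
$a^i_q(I^C_q)$ into the kernels of Lemma \ref{space}. This proves (i).

\smallskip\noindent
\textbf{Step 2: Dynamics and cost.} Set $\pi_0=\mu$ and
\[
 \pi_{q+1}=G\big(\pi_q,y_{[qK,(q+1)K-1]},u_{[qK,(q+1)K-1]}\big).
\]
Then $\pi_q$ is a Borel function of $I^C_q$, and this function does not depend on
the policy. Suppose $\pi_q$ is the conditional law of $x_{qK}$ given $I^C_q$, as
it is for $q=0$. All data from earlier periods belong to $I^C_q$. Conditionally
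on $I^C_q$, period $q$ is therefore the single period of Lemma \ref{factor} with
parameters $(\pi_q,a_q)$. It follows that $\pi_{q+1}$ is the conditional law of
$x_{(q+1)K}$ given $I^C_{q+1}$. Formulas \eqref{theta} and \eqref{ctilde} then
give (ii).

\smallskip\noindent
\textbf{Step 3: Equality of values.} We use the argument of Derman and Strauch
\cite{DS}. Let $(\pi_q,a_q)_{q\geq0}$ be generated either by a team policy or by
an arbitrary policy of the MDP started at $\mu$. Let $\kappa_q$ be the conditional
law of $a_q$ given $\pi_q$. In both cases $\pi_{q+1}$ has conditional law
$\theta(\cdot\mid\pi_q,a_q)$ given $(\pi_q,a_q)$. By induction, the Markov policy
$(\kappa_q)$ of the MDP gives each pair $(\pi_q,a_q)$ the same law as before, and
so has the same cost. In particular, the value of the MDP is at most
$\inf_{\Gamma_R}J$.

Use (F2) to realize the $\kappa_q$ with independent uniform variables. The cost
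is an average over these variables, so some fixed choice of their values gives no
greater cost. We obtain a policy $a_q=\alpha_q(\pi_q)$ with Borel maps
$\alpha_q$. By Steps 1 and 2, it is implemented at the same cost by a separated
policy in $\Gamma_R$. Fixing the agents' private randomizations in the same way
gives a separated policy in $\Gamma$ with no greater cost. So the infimum over
such policies is at most the value of the MDP, which proves (iii). \qed

\subsection{Proof of Corollary \ref{exist}}\label{app-exist}

\textbf{Step 1: Continuity of the cost.} By \eqref{cont} with $k=c$, the bracket
in \eqref{ctilde} is continuous in $(\pi,\bu)$. It is nonnegative, so Lemma
\ref{fatou} shows, as in Theorem \ref{main}, that $\tilde c$ is lower
semicontinuous. Replacing $c$ by $\|c\|_\infty-c$ replaces $\tilde c$ by
$\|c\|_\infty\sum_{r<K}\beta^r-\tilde c$, which is thus also nonnegative and lower
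semicontinuous. Hence $\tilde c$ is bounded and continuous.

\smallskip\noindent
\textbf{Step 2: The optimality equation.} By Lemma \ref{space}, $\A$ is compact.
By Step 1 and Theorem \ref{main}, the Bellman operator maps $C_b(\cP(\X))$ into
itself. It is a $\beta^K$-contraction, so it has a fixed point $V$:
\[
 V(\pi)=\min_{a\in\A}R(\pi,a),\qquad
 R(\pi,a)=\tilde c(\pi,a)+\beta^K\int V\,d\theta(\cdot\mid\pi,a).
\]
Iterating $V(\pi_q)\leq R(\pi_q,a_q)$ shows that every policy of the MDP costs at
least $V(\mu)$. By Theorem \ref{reduction}(ii), so does every team policy.
Equality holds if each $a_q$ minimizes $R(\pi_q,\cdot)$. By (F3) there is a Borel
minimizer $\alpha(\pi)$, and it is an optimal stationary policy.

\smallskip\noindent
\textbf{Step 3: Removing randomization.} Use (F2) to realize the $NK$ kernels of
Lemma \ref{space} with independent uniform variables $w\in[0,1]^{NK}$. Fixing $w$
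turns $a$ into deterministic prescriptions. Their reference laws $a[w]$ are Borel
in $(a,w)$, as in Step 1 of Section \ref{app-red}. The number $R(\pi,a)$ is the
expectation over one period of
\[
 \sum_{r<K}\beta^rc(x_r,u_r)+\beta^KV\big(G(\pi,\by,\bu)\big),
\]
a function of the trajectory that does not depend on $a$. Hence
$R(\pi,a)=\int R(\pi,a[w])\,dw$. Since $R(\pi,\cdot)\geq V(\pi)$, for each $\pi$
we have $R(\pi,\alpha(\pi)[w])=V(\pi)$ for almost every $w$. By (F4), such a $w$
can be chosen as a Borel function $w(\pi)$. The deterministic prescriptions
determined by $(\alpha(\pi_q),w(\pi_q))$ have the required form, and they are
optimal by Step 2. \qed

\end{document}
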